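\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{From Fidelity to Feedback: Polynomial-Size Rule Lists Reproduce Neural Policies in Closed Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A list of axis-aligned threshold rules can need exponentially many clauses to agree with a neural policy, and this curse of dimensionality has been offered as the reason that distilled controllers lose return. We prove that the curse does not extend to closed-loop behaviour when the control loop is fast. Take any Lipschitz plant in which one actuated degree of freedom has its position and velocity among the features, and any softmax network of fixed depth. There is a deterministic, memoryless rule list, with three literals per clause and size polynomial in the dimension, the network size and $1/\eps$, whose action frequencies along its own trajectory are within $\eps$ of the network's probabilities. The same holds for decision trees. The list is built without a model of the plant, and it works for all time steps and adversarial disturbances below an inverse polynomial. It matches the network's trajectory and return whenever the network's closed loop amplifies disturbances at most polynomially. The list evaluates the network over many short steps and stores the partial results in small displacements of the plant. On an explicit task, return $1-\eps$ therefore takes $(d/\eps)^{O(1)}$ clauses, while $51\%$ fidelity on the teacher's states takes $2^{\Omega(d)}$. On the same task, exponential lower bounds return if the time step or the noise level is held fixed.
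\end{abstract}

\section{Introduction}

Policy distillation replaces a neural controller by a program made of simple tests, and its basic question is how long that program must be. The usual analysis goes through fidelity: one approximates the network as a function on the states it visits, and converts disagreement into lost return. \citet{garrido2026} follows this route for ordered lists of threshold rules. At resolution $B$ the disagreement is $O(1/B)$, but an oblique boundary in dimension $d$ crosses $\Omega(B^{d-1})$ grid cells, and that paper attributes the return gap on its highest-dimensional task to this growth. It also observes that a list can play as well as its teacher while often disagreeing with it. This leaves open whether the exponential cost belongs to control or only to fidelity.

We show that, for fast control of physical systems, it belongs to fidelity. A classifier gets one look at each input. A controller gets many looks at nearly the same state, and its actions influence what it sees next. A memoryless list can use this feedback to spread one evaluation of the network over many steps, with the plant holding the intermediate results.

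There are three contributions. The first, Theorem~\ref{thm:main}, converts any network policy of fixed depth into a rule list, or an axis-aligned tree, of size $(N/\eps)^{c}$. Here $N$ bounds the dimension, the number of actions, the width, the weights and the constants of the plant, and $c$ depends only on the depth. Along its own trajectory the list plays each action with the frequency the network prescribes, up to $\eps$. We add no features, actions or memory. Beyond boundedness and Lipschitz continuity, we need only one velocity that two actions can push in opposite directions, together with its position. A clock and any one steerable coordinate also suffice. The rest of the dynamics may be unknown, nonlinear and fully coupled.

The second contribution transfers this guarantee to the quantities used to judge a distilled policy: its trajectory, its return, and its imitation loss on its own states (Corollaries~\ref{cor:return} and~\ref{cor:greedy}). The third, Theorem~\ref{thm:lower}, shows that no argument through fidelity could give these results. On one task it separates the cost of return from the cost of fidelity exponentially, and shows that the fast loop, the small noise and the second coordinate are each needed.

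After reviewing earlier work, we fix the model in Section~\ref{sec:setting} and describe the construction in Section~\ref{sec:construction}. Section~\ref{sec:theory} contains the proofs, and Section~\ref{sec:discussion} discusses their limits.

\section{Related work}

Extraction of trees and rule lists \citep{rivest1987} from controllers is well developed in practice. VIPER \citep{bastani2018} fits a tree inside the DAgger loop of \citet{ross2011} and bounds the return loss by an imitation loss on the student's states. Such reductions do not say how large a tree with small loss must be. Other systems obtain smaller students by allowing richer tests \citep{ashok2021,lopez2026}, and \citet{dhebar2020} report that trees can simplify after closed-loop training. The available size bounds for axis-aligned students approximate a function under a fixed distribution, and for general boundaries their exponents grow with the dimension \citep{scott2006,garrido2026}. We know of no earlier polynomial bound on the size needed to reproduce a neural policy on a general plant, even when the logits are linear.

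Using actions to store information is an old idea. It drives the counterexample of \citet{witsenhausen1968}, and reactive policies have been given memory by adding writable states and actions to the environment \citep{peshkin1999,zhang2016}. Piecewise-constant vector fields can simulate automata and Turing machines when their designer chooses the velocities and the polyhedral regions \citep{asarin1995}. Our policy has only axis-aligned tests, does not know the velocities, and must compute with the same actuator that performs the task.

Several ingredients are borrowed. Replacing a randomized control by rapid switching is the chattering principle of relaxed control \citep{warga1972}. Lemma~\ref{lem:quant} is a version of the classical simulation of sigmoidal networks by threshold circuits \citep{maass1991}. The boards of Lemma~\ref{lem:board} are layered grid graphs of outdegree one, whose ability to count was observed by \citet{allender2009}. We prove both lemmas in the form we need. The lower bounds use standard average-sensitivity arguments, and one of them uses a theorem of \citet{boppana1997}. The new part is running such a computation inside an unknown plant while spending almost all of the time on the teacher's actions.

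\section{Problem setting}
\label{sec:setting}

A state is $x=(p,y,z)\in\R\times\R\times\R^{d-2}$, the actions are $\mathcal A=\{0,\dots,K-1\}$, and $|\cdot|$ is the maximum norm.

\begin{assumption}[Plant]
\label{asm:plant}
The velocity $f(x,a)\in\R^d$ and the reward $r(x,a)\in\R$ are bounded by $\Lambda\ge2$ and are $\Lambda$-Lipschitz in $x\in\R^d$. On an operating region $X\subseteq[-\Lambda,\Lambda]^d$, two \emph{steering actions} $a_+$ and $a_-$ satisfy
\[
f_2(x,a_+)\ge 1/\Lambda,\qquad f_2(x,a_-)\le-1/\Lambda,
\]
and one of the following holds throughout $X$.
\begin{itemize}
\item[(J)] \emph{Joint:} $f_1(x,a)=y$, so that $p$ is a position and $y$ is its velocity.
\item[(C)] \emph{Clock:} $f_1(x,a)$ does not depend on $a$ and is at least $1/\Lambda$.
\end{itemize}
\end{assumption}

The CartPole equations satisfy (J), with $p$ the position of the cart, on any bounded region where the applied force exceeds the reaction of the pole. Case (C) covers episodic tasks that observe the elapsed time.

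A \emph{trajectory} with time step $h$ and disturbance level $\omega$ is a finite sequence
\[
x_{k+1}=x_k+h\bigl(f(x_k,a_k)+e_k\bigr),\qquad |e_k|\le\omega,
\]
all of whose states, except possibly the last, lie in $X$. The disturbances may be chosen by an adversary who sees the past. The \emph{duration} of $n$ steps is $nh$. For a horizon $H\ge1$, a discount $\gamma\in(0,1]$ and an initial law $\mu_0$, the return of a policy is $J=\mathbb E\bigl[h\sum_{k<\lfloor H/h\rfloor}\gamma^kr(x_k,a_k)\bigr]$, with the sum stopped on leaving $X$.

\begin{assumption}[Teacher]
\label{asm:teacher}
The teacher is $\pi_T(a\mid x)\propto\exp g_a(x)$. The logits $g_a$ are computed by a network with $D$ affine layers, whose width, weights and biases are at most $W$ in absolute value. Its activations are $1$-Lipschitz and at most $1$ in absolute value at zero.
\end{assumption}

Put $N=\max(d,K,W,\Lambda)$ and let $0<\eps\le1/2$. A quantity is \emph{polynomial} if it is at most $(N/\eps)^c$ with $c$ depending only on $D$, and \emph{inverse polynomial} if its reciprocal is polynomial. For example, $\pi_T$ has a polynomial Lipschitz constant. Constants in $O(\cdot)$ are absolute.

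A \emph{literal} compares one coordinate of $x$ with a constant, by $\ge$ or $<$. A \emph{rule list} is a sequence of clauses, each a conjunction of literals with an action, ending in a default clause. It plays the action of the first clause that holds. This is the threshold student of \citet{garrido2026}, with freely placed thresholds.

\begin{definition}[Tracking]
\label{def:track}
A trajectory \emph{$\eps$-tracks} a policy $\pi$ if, for every action $a$ and every interval $I$ of steps of duration at most $1$,
\[
\Bigl|\,h\sum_{k\in I}\bigl(\one[a_k=a]-\pi(a\mid x_k)\bigr)\Bigr|\le\eps .
\]
\end{definition}

\begin{definition}[Patch]
\label{def:patch}
A \emph{patch} is a finite family of disjoint rectangles $[p',p'')\times[y',y'')$, each with an instruction. An instruction is either a constant action, or ``$a_+$ if a given literal holds, otherwise $a_-$''. A trajectory \emph{obeys} the patch if it follows the instruction whenever $(p,y)$ lies in one of the rectangles. Its other actions are unrestricted.
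\end{definition}

A patch with $n$ rectangles is obeyed by a list with at most $2(2n+1)^2$ clauses of at most three literals. To see this, extend the sides of the rectangles to a grid, give uncovered cells any constant action, and order the cells lexicographically. For the cell with upper corner $(p'',y'')$, write
\[
p<p''\wedge y<y''\wedge\text{literal}\ \to\ a_+,\qquad\quad p<p''\wedge y<y''\ \to\ a_-,
\]
or a single clause if its instruction is constant. A state fails the clauses of all earlier cells and fires one of its own. Splitting on $p$, then on $y$, then on the literal gives a decision tree with as many leaves.

\section{Quantization, routing, and execution}
\label{sec:construction}

We build the patch in case (C). Theorem~\ref{thm:main} reduces case (J) to it. Rescale the clock, and define the slope of an action, by
\[
\tau=\frac{p}{2\Lambda^2},\qquad s_a(x)=2\Lambda^2\,\frac{f_2(x,a)}{f_1(x,a)},\qquad S=4\Lambda^4 .
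\]
On $X$ we have $s_{a_+}\ge2$, $s_{a_-}\le-2$ and $|s_a|\le S/2$. The point $(\tau,y)$ thus moves to the right and can be steered up or down. With $C_0$ a large absolute constant, put
\[
\eta=\frac{\eps}{C_0S},\qquad m=\lceil K/\eta\rceil,\qquad \sigma=\frac{\eta}{20K},\qquad Q=\lfloor S/\sigma\rfloor .
\]

The $\tau$-axis is divided into \emph{cycles}, each made of $m$ \emph{slots} of equal length. Let $u_i=(i-\frac12)/m$ for $1\le i\le m$, and let $F_a=\sum_{a'\le a}\pi_T(a'\mid\cdot)$, with $F_{-1}=0$. In slot $i$ we want to play the action $\alpha_i(x)=a$ for which $F_{a-1}(x)<u_i\le F_a(x)$. We will do so by travelling along a line of slope $\sigma q_i(x)$, where
\[
q_i(x)=a+K\Bigl\lfloor\frac{(1-\eta)s_a(x)}{K\sigma}+u_i\Bigr\rfloor,\qquad a=\alpha_i(x).
\]
This integer records both the action and its slope:
\begin{equation}
\label{eq:q}
q_i\equiv\alpha_i \pmod K,\qquad |\sigma q_i-(1-\eta)s_{\alpha_i}|\le2K\sigma=\eta/10,\qquad |q_i|\le Q .
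\end{equation}
The factor $1-\eta$ makes a steep line slightly flatter than the true motion, so that the state drifts off it only in the direction that steering can correct.

The quantization stage expresses $q_i$ through formulas. A \emph{formula} is a tree of gates of the form ``at least so many of the children are true''. A leaf is a constant, a literal, or a \emph{probe} $\langle a,\theta\rangle$, which asks whether $s_a\ge\theta$. The plant will answer probes by experiment, which is why no model is needed. Lemma~\ref{lem:quant} supplies formulas $[F_a\ge u_i]$ over literals that are correct when $|F_a-u_i|\ge1/(3m)$. Let $[F_{-1}\ge u_i]$ be the constant false. For $-Q<q\le Q$ set
\[
\Psi_{i,q}=\bigvee_{a}\Bigl([F_a\ge u_i]\wedge\neg[F_{a-1}\ge u_i]\wedge\langle a,\theta_{i,a,q}\rangle\Bigr),
\qquad
\theta_{i,a,q}=\frac{K\sigma}{1-\eta}\Bigl(\Bigl\lceil\frac{q-a}{K}\Bigr\rceil-u_i\Bigr).
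\]
Negations are pushed down to the literals, so no probe is negated. We have $|\theta_{i,a,q}|\le2S$. When its parts are evaluated correctly, $\Psi_{i,q}$ says that $q_i\ge q$, so exactly $q_i+Q$ of these $2Q$ formulas are true.

The routing stage turns that count into a height. A \emph{board} of length $T$ attaches a leaf to every \emph{peg} $(t,j)$ with $0\le t<T$, $|j|\le t$ and $j\equiv t\pmod 2$. A ball starts at $(0,0)$. From $(t,j)$ it moves to $(t+1,j+1)$ if the leaf is answered true, and to $(t+1,j-1)$ otherwise. Lemma~\ref{lem:board} supplies polynomial integers $2\le R\le T$ and, for each $i$, a board of length $T$ whose ball ends at height $2Rq_i$ when the $\Psi_{i,q}$ are evaluated correctly.

The execution stage lays out slot $i$ in the plane. The list can remember its action only through the line it is on. Lines for different actions must cross, and at a crossing this memory is lost. We therefore pause at every crossing and compute $q_i$ again. Let $\delta>0$ be a small length, fixed later. The \emph{rails} are the lines
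\[
y=\sigma(qt+n\delta),\qquad 0\le t\le\delta,\quad q,n\in\Z,\quad |q|\le Q .
\]
Let $0=t_0<\dots<t_M=\delta$ be $\delta$ times the fractions in $[0,1]$ with denominator at most $2Q$. Then $M\le4Q^2$, the gaps are at least $\delta/(4Q^2)$, and rails meet only at the times $t_j$. If $t_j/\delta$ has reduced denominator $n_j$, call the multiples of $\sigma\delta/n_j$ the \emph{nodes} at $t_j$. Every rail passes through a node at every $t_j$, and rails of all slopes leave each node at $t_0$. The \emph{cell} of a node is the interval of heights nearest to it, and has radius at least $\sigma\delta/(4Q)$. Put
\[
\kappa=\frac{\sigma\delta}{100\,Q^2ST},\qquad \lambda=\frac{\sigma\kappa}{2R},\qquad b=\frac{\sigma\kappa}{10}.
\]
Over $[t_j+\kappa,t_{j+1}-\kappa]$, distinct rails are at least $\sigma\kappa=10b$ apart.

A \emph{strip} is an interval of $\tau$, with all heights. In a \emph{move strip} the heights are divided into bands, each containing a target, and the instruction is $a_+$ below the target and $a_-$ otherwise. The slot consists of the following strips, in order, for $j=0,\dots,M-1$.
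\begin{enumerate}
\item \emph{Gather.} This is a move strip whose bands are the cells and whose targets are the nodes at $t_j$. Its length is $\sigma\delta$ if $j=0$ and $2S\kappa$ otherwise.
\item \emph{Compute.} The cell of each node $y^\circ$ holds a copy of the board, with board height $j'$ placed at $y^\circ+j'\lambda$. The copy fits because $(T+2)\lambda<\sigma\delta/(4Q)$. Each column of the board takes two strips.

The first has length $\lambda/(8S)$. Within distance $\lambda$ of a peg that carries a literal or a constant, the instruction is $a_+$ if it is true and $a_-$ otherwise, and the \emph{divider} of the peg is its own height. Within distance $\lambda$ of a peg that carries $\langle a,\theta\rangle$, the instruction is $a$, and the divider is the height of the peg plus $\theta\lambda/(8S)$.

The second is a move strip of length $2\lambda$ whose bands are the pieces into which the dividers cut the cell. Dividers are within $\lambda/4$ of their pegs, so each band contains exactly one height of the next column, which is its target.
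\item \emph{Ride.} This strip is a translate of $[t_j+\kappa,t_{j+1}-\kappa)$, with its rails. Cut it into pieces of length at most $b/(2S)$. On each piece, for each rail of slope $\sigma q$ and height $\bar y$ at the left end of the piece, the instruction is
\[
a_+\ \text{ on }\bar y+[-4b,-b),\qquad q\bmod K\ \text{ on }\bar y+[-b,b),\qquad a_-\ \text{ on }\bar y+[b,4b).
\]
The rest of the strip is left uncovered.
\end{enumerate}
Repeat the cycle periodically and keep the part with $(p,y)\in[-\Lambda,\Lambda+1)^2$. The gather and compute strips of a slot have total length at most $\sigma\delta+M(2S\kappa+3T\lambda)\le2\sigma\delta$. Its ride strips have total length between $(1-\sigma)\delta$ and $\delta$.

\section{Theory}
\label{sec:theory}

We first prove the two lemmas used above, then analyse the patch and remove the clock. The consequences for return and the lower bounds follow.

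The state moves while a formula is being evaluated, so a literal near its threshold may be answered differently on different occasions. A \emph{$\zeta$-reading at $x$} assigns a truth value to each occurrence of a literal. It must assign the true value at $x$ whenever the tested coordinate is at least $\zeta$ from the threshold.

\begin{lemma}[Quantization]
\label{lem:quant}
For every inverse polynomial margin $\vartheta$ there is an inverse polynomial $\zeta$ with the following property. For every action $a$ and every $\theta\in\R$, some formula over literals, of depth at most $D+2$ and polynomial fan-in, takes the value $\one[F_a(x)\ge\theta]$ under every $\zeta$-reading at every $x\in[-\Lambda,\Lambda]^d$ with $|F_a(x)-\theta|\ge\vartheta$.
\end{lemma}

\begin{proof}
Let $P\ge\Lambda$ be a sufficiently large polynomial. Say that the coordinates have level $0$. Say that a function on the cube has level $l+1$ if it is a sum of at most $P$ terms $\phi_i(v_i)$, where $v_i$ has level at most $l$ and $\phi_i\colon\R\to[-P,P]$ is $P$-Lipschitz. All these functions are bounded by $P^2$.

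Every value in the network is polynomially bounded on the cube, so each difference $g_{a'}-g_a$ has level $D$. Hence $Z_a=\sum_{a'}\min\{e^{g_{a'}-g_a},2K/\vartheta\}\ge1$ has level $D+1$. Either $1/Z_a=\pi_T(a\mid x)$, or both numbers lie in $[0,\vartheta/(2K)]$. So $\sum_{a'\le a}1/\max(1,Z_{a'})$ has level $D+2$ and is within $\vartheta/2$ of $F_a$.

It remains to compare a function $v$ of level $l$ with $\theta$ at a given margin $\vartheta'$. We do so by induction, with depth at most $l$ and $\zeta=\vartheta'/(12P^2)^l$. At level $0$ one literal suffices. Let $v=\sum_i\phi_i(v_i)$, put $u=\vartheta'/(4P)$, and cover $[-P^2,P^2]$ by a grid $\theta_0<\theta_1<\cdots$ of spacing $u/P$. The integers $n_{ij}=\lfloor\phi_i(\theta_j)/u\rfloor$ change by at most one as $j$ increases by one. Let $B_{ij}$ compare $v_i$ with $\theta_j$ at margin $u/(3P)=\vartheta'/(12P^2)$. For each $i$, at most one $B_{ij}$ is wrong under a given reading. Therefore
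\[
u\Bigl(n_{i0}+\sum_{j\ge1}(n_{ij}-n_{i,j-1})B_{ij}\Bigr)
\]
is within $3u$ of $\phi_i(v_i)$: the grid, the rounding and the wrong answer each cost at most $u$. The sum over $i$ is within $3\vartheta'/4$ of $v$. Since $-B=(\neg B)-1$, that sum is a constant plus $u$ times the number of true formulas in a fixed family of size $O(P^5/\vartheta')$. One gate compares it with $\theta$.
\end{proof}

\begin{lemma}[Routing]
\label{lem:board}
For positive integers $n,n',E$ there are integers $2\le R\le T\le n\cdot O(n')^{E}$ such that any $n$ formulas of depth at most $E$ and fan-in at most $n'$ have a board of length $T$ with the following property. Every run consults each leaf occurrence once, meets only constants otherwise, and ends at height $(2c-n)R$, where $c$ formulas are true under the answers received.
\end{lemma}

\begin{proof}
Say that a board \emph{decides} a formula if it ends at height $1$ when the formula is true and at $-1$ otherwise. One peg decides a leaf. Such a board has odd length, and it can be lengthened by two with a constant step up and a constant step down.

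Suppose that $n$ formulas are decided by boards of a common length $T_0$, and put $R=T_0+1$. We count in $n$ rounds of $2T_0$ columns. After $j$ rounds with $c$ true formulas, the ball is at height $(2c-j)R$. Start a copy of the next board at each of these heights. Follow it by $T_0$ columns of constants that carry the offsets $\pm1$ to $\pm R$. The copies are $2R$ apart and use pegs at offsets of absolute value at most $R-1$, so they do not conflict. This gives a counting board of length $2nT_0$.

To decide the gate ``$c\ge c_0$'', where we may take $0\le c_0\le n+1$, place a marker at the odd height $(2c_0-n)R-1$ after the count. The ball is above the marker exactly when $c\ge c_0$. Move the marker along a fixed path with steps $\pm1$. Choose constants so that the ball copies the marker's step when they are at distance one, and steps towards the marker otherwise. Their difference stays odd and keeps its sign. While the marker alternates up and down, the distance falls by two every two columns until it is one. After $O(nR)$ such columns, walk the marker to height zero. The resulting board decides the gate and has length $O(nT_0)$.

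By induction and padding, all formulas of depth at most $E$ and fan-in at most $n'$ are decided in one common length $O(n')^E$. A final count proves the lemma.
\end{proof}

The next proposition allows a small fixed bias in the teacher, which we need in case (J).

\begin{proposition}[Tracking with a clock]
\label{prop:clock}
Let Assumptions~\ref{asm:plant} and~\ref{asm:teacher} hold in case (C). Let $\pi$ play a fixed action with probability $\beta\in[0,\frac12]$ and follow $\pi_T$ otherwise. There are a patch with polynomially many rectangles and area at most $\eps$, and an inverse polynomial $h_0$, such that every trajectory with $h,\omega\le h_0$ that obeys the patch $\eps$-tracks $\pi$. The patch depends on the plant only through $\Lambda$ and $a_\pm$.
\end{proposition}

\begin{proof}
Use the construction of Section~\ref{sec:construction} with $\pi$ in place of $\pi_T$. Comparing a cumulative probability of $\pi$ with a threshold amounts to comparing that of $\pi_T$ with a shifted threshold, at no smaller margin. So Lemma~\ref{lem:quant} applies with $\vartheta=1/(3m)$ and gives some $\zeta$. Note that $\zeta$, $R$ and $T$ do not depend on $\delta$.

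\emph{Scales.} The \emph{length} of a step is its increment in $\tau$, and its \emph{slope} is its increment in $y$ divided by its length. For small $\omega$ the speed of $\tau$ is at least $1/(4\Lambda^3)$, so a cycle lasts at most $8\Lambda^3m\delta+h$. The state moves at speed at most $2\Lambda$, and $f_1$, $s_a$ and $\pi$ have polynomial Lipschitz constants on $X$. We can therefore choose an inverse polynomial $\delta$, put $\nu=\sigma\lambda/(1000mS)$, and then choose an inverse polynomial $h_0$, so that the following hold in each cycle, with $x^\circ$ its first state.
\begin{itemize}
\item[(a)] The cycle lasts at most $\eta$. Its states satisfy $|x_k-x^\circ|\le\zeta/2$ and $|\pi(\cdot\mid x_k)-\pi(\cdot\mid x^\circ)|\le\eta$.
\item[(b)] The step lengths lie in $(0,\nu/S]$ and agree up to a factor $1+\eta$.
\item[(c)] A step with action $a$ has slope within $\sigma/(10m)$ of $s_a(x^\circ)$.
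\end{itemize}
In particular, a step changes $y$ by at most $\nu$, and the steering actions have slopes at least $1$ and at most $-1$. The steps begun in a fully traversed strip have total length within $\nu/S$ of the length of the strip.

In a move strip, a state farther than $\nu$ from its target approaches it by at least the length of each step, and a state within $\nu$ stays within $\nu$. It never leaves its band. So it ends within $\nu$ of the target, provided its initial distance is at most the length of the strip minus $\nu$.

\emph{Computing.} Fix a fully traversed cycle, and evaluate $F_a$, $s_a$, $\alpha_i$ and $q_i$ at $x^\circ$. Call slot $i$ \emph{good} if, for every action $a$,
\[
|F_a-u_i|\ge\frac1{3m}\qquad\text{and}\qquad \operatorname{dist}\Bigl(\frac{(1-\eta)s_a}{K\sigma}+u_i,\ \Z\Bigr)\ge\frac1{3m}.
\]
For each $a$, each condition excludes at most one $i$. So at most $2K$ slots are bad. In a good slot every probe $\langle a,\theta\rangle$ has $|s_a-\theta|\ge\sigma/(3m)$.

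Suppose that in a good slot the state enters a column within $\nu$ of a peg. If the peg carries $\langle a,\theta\rangle$, then after the first strip the height of the state above the divider is $(s_a-\theta)\lambda/(8S)$, with an error of at most
\[
\frac{\sigma}{10m}\cdot\frac{\lambda}{8S}+2\nu<\frac{\sigma}{3m}\cdot\frac{\lambda}{8S}.
\]
So the state is on the correct side. If the peg carries a constant, or a literal whose threshold is at least $\zeta$ from the tested coordinate of $x^\circ$, then by (a) the same steering action is used throughout the strip. The state moves by at least $\lambda/(8S)-\nu>\nu$ and is again on the correct side. For any other literal it ends on one side or the other, and we take that side as the answer. In every case it is within $\lambda/8+2\nu$ of the peg, and the move strip brings it within $\nu$ of the corresponding height of the next column.

The state therefore performs a run of the board in which the probes are correct and the literals form a $\zeta$-reading at $x^\circ$. If it starts within $\nu$ of a node $y^\circ$, it ends within $\nu$ of
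\begin{equation}
\label{eq:port}
y^\circ+2Rq_i\lambda=y^\circ+\sigma q_i\kappa .
\end{equation}
If a rail of slope $\sigma q_i$ passes through that node, this is its height at the start of the ride strip.

\emph{Riding.} Write $q=q_i$ and $a=\alpha_i$, and let $o$ be the height of the state above that rail. Initially $|o|\le2\nu\le b/4$, and a step changes $o$ by at most $2\nu$. Call a step in the middle zone \emph{ordinary}, and a step in one of the two outer zones a \emph{correction}. Ordinary steps play $a$ and have $|o|\le3b/2$. Corrections by $a_-$ have $o\ge b/2$, and corrections by $a_+$ have $o\le-b/2$.

By \eqref{eq:q} and (c), an ordinary step changes $o$ at a rate within $\eta/5$ of $\eta s_a$ per unit length. This rate is at most $\eta S$ in absolute value. If $\sigma q>1/2$, then $s_a\ge2/5$ and the rate is positive. In that case $o\ge-2\nu$ throughout, and no correction by $a_+$ occurs. Likewise, if $\sigma q<-1/2$, no correction by $a_-$ occurs. It follows that every correction that does occur reduces $|o|$ by at least half its length.

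Hence $|o|\le2b$ throughout the strip, and the state stays in the zones of its rail. Summing the changes of $|o|$ shows that, in a ride strip of length $l$, the corrections have total length at most $2\eta S(l+\nu)+4\nu$. On leaving the strip, the state is within $S\kappa+2b$ of the node of its rail at $t_{j+1}$. If $j+1<M$, the next gather strip brings it within $\nu$ of that node.

\emph{Counting.} The first gather strip of a slot brings any state within $\nu$ of a node, whatever happened earlier. A rail of slope $\sigma q_i$ leaves that node. By \eqref{eq:port} and induction on $j$, in a good slot the state follows that rail through all the ride strips. It therefore plays $\alpha_i$ except on steps of total length $O(\eta S\delta)$.

The number of slots with $\alpha_i=a$ is within one of $m\pi(a\mid x^\circ)$, and at most $2K\le2\eta m$ slots are bad. So action $a$ takes a share $\pi(a\mid x^\circ)+O(\eta S)$ of the length of the cycle. By (b), the same is true of its share of the steps. An interval of duration at most $1$ consists of full cycles and at most two partial ones. By (a), the sum in Definition~\ref{def:track} is $O(\eta S)$, which is at most $\eps$ for large $C_0$.

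All scales are inverse polynomial, so the number of rectangles is polynomial. Gather and compute strips take a fraction $O(\sigma)$ of the plane. The zones take a fraction $8b(2Q+1)/(\sigma\delta)=O(\sigma)$ of each ride strip. The area is thus $O(\sigma\Lambda^2)\le\eps$.
\end{proof}

For a joint, the position is a clock while the velocity is positive, and its negative is a clock while the velocity is negative. The difficulty is at zero velocity, where the clock stops and where a stabilizing teacher may stay indefinitely. We bias the teacher slightly away from zero velocity on both sides, and cross between the sides through fixed channels. The bias makes crossings rare.

\begin{theorem}[Polynomial-size conversion in closed loop]
\label{thm:main}
Let Assumptions~\ref{asm:plant} and~\ref{asm:teacher} hold, let $\mu_0$ be any law on $X$, and let $0<\eps\le1/2$. For a constant $c$ depending only on $D$, there are a rule list with at most $(N/\eps)^c$ clauses of at most three literals, and a set $Z$ with $\mu_0(Z)\le\eps$, such that every trajectory of the list with
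\[
x_0\notin Z,\qquad h\le(N/\eps)^{-c},\qquad \omega\le(N/\eps)^{-c}
\]
$\eps$-tracks $\pi_T$. In case (C) the set $Z$ is empty, and in case (J) it lies in $\{|y|\le\eps\}$. The same policy is an axis-aligned decision tree with at most $(N/\eps)^c$ leaves.

The list depends on the plant only through $\Lambda$, $a_\pm$ and the case. It comes from a patch of area at most $\eps$, and the conclusion holds for all such trajectories that obey this patch.
\end{theorem}

\begin{proof}
By the conversion after Definition~\ref{def:patch}, it suffices to build the patch. Case (C) is Proposition~\ref{prop:clock}, so assume (J). Put $\beta=\eps/4$. We choose inverse polynomials $\Delta$, $\rho$, $\eps'$, and a bound on $h$ and $\omega$, in that order, each sufficiently small in terms of the earlier ones. In particular, a step moves the state by at most $\eps'\le\rho^2$, and the velocity of $p$ is within $\rho/4$ of $y$. No estimate here or in Proposition~\ref{prop:clock} depends on which side owns the boundary of a rectangle, so we reflect rectangles freely.

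\emph{The patch.} Put $w=200\Lambda\rho^2$ and $\ell=\rho^{3/2}$, with $\rho$ so small that $12w/\ell\le\eps$. Let $\tilde p$ be the signed offset of $p$ from the nearest point of a lattice $p_*+\ell\Z$. The \emph{switching region} $\Sigma$ consists of the zones below and of their mirror images under $(\tilde p,y)\mapsto(-\tilde p,-y)$, in which $a_+$ and $a_-$ are exchanged.
\begin{center}
\begin{tabular}{llll}
\toprule
zone & velocity & position & action\\
\midrule
core & $0\le y<\rho$ & $-5w\le\tilde p<0$ & $a_-$\\
core & $0\le y<\rho$ & elsewhere & $a_+$\\
gate & $\rho\le y<3\rho$ & $-3w\le\tilde p<-2w$ & $a_-$\\
exit & $\rho\le y<4\rho$ & $0\le\tilde p<5w$ & $a_+$\\
hold & $\rho\le y<3\rho$ & outside gate and exit & $a_+$ if $y<2\rho$, else $a_-$\\
\bottomrule
\end{tabular}
\end{center}
Let $\pi^\pm$ play $a_\pm$ with probability $\beta$ and follow $\pi_T$ otherwise. On $X\cap\{y\ge3\rho\}$ the plant satisfies (C), with $1/\rho$ in place of $\Lambda$. There, outside $\Sigma$, use the patch of Proposition~\ref{prop:clock} for $\pi^+$ at accuracy $\eps'$. Below $-3\rho$ and outside $\Sigma$, do the same for $\pi^-$ with the clock $-p$. Restrict the result to $[-\Lambda,\Lambda+1)^2$. It has polynomially many rectangles and area $O(\Lambda\rho+\eps')\le\eps$.

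Call an interval of steps taken outside $\Sigma$ a \emph{sojourn}. A sojourn stays on one side of $\Sigma$ and $\eps'$-tracks $\pi^+$ or $\pi^-$. Let $Z=\{|y|\le\rho,\ |\tilde p|\le6w\}$. Averaging over $p_*$ gives a lattice with $\mu_0(Z)\le12w/\ell\le\eps$.

\emph{Crossings.} A steering action changes $y$ at rate at least $1/(2\Lambda)$. So an uninterrupted use of one steering action within $|y|\le4\rho$ lasts at most $17\Lambda\rho$, and moves $p$ by less than $w/2$. A trajectory that starts in the core and outside $Z$ therefore leaves the core within time $17\Lambda\rho$.

The core can be entered from above only by a step in the gate, since every other instruction just above $y=\rho$ is $a_+$. After such a step, the action is $a_-$ and $-4w<\tilde p<-w$ until $y$ passes below $-4\rho$. The state then moves left at speed at least $3\rho$. The mirrored exit keeps $y\le-4\rho+\eps'$ until $\tilde p$ passes $-5w$. Call this whole episode a \emph{downward crossing}, and define upward crossings symmetrically. Each lasts $O(\Lambda\rho)$. Apart from the initial departure, the core is visited only during crossings, so downward and upward crossings alternate.

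\emph{A short window meets at most two crossings.} Fix a window of steps of duration at most $\Delta$, with first state $x^\circ$, and put $A^\pm=\sum_a\pi^\pm(a\mid x^\circ)f_2(x^\circ,a)$. Since $A^+-A^-\ge2\beta/\Lambda$, either $A^+\ge\beta/\Lambda$ or $A^-\le-\beta/\Lambda$. By symmetry assume the latter. Freeze $f_2$ and $\pi^-$ at $x^\circ$ and apply tracking. For small $\Delta$ and $\omega$, this shows that over any lower sojourn of duration $t$ in the window,
\begin{equation}
\label{eq:drift}
y_{\mathrm{end}}-y_{\mathrm{start}}\le K\Lambda\eps'-\frac{\beta t}{2\Lambda}.
\end{equation}
Suppose that a downward crossing ends in the window. A lower sojourn then begins, with $y\le-4\rho+\eps'$. By \eqref{eq:drift} it keeps $y\le-4\rho+2K\Lambda\eps'<-3\rho$, so it can end only in a later exit. The next exit is at least $\ell/2$ away, and reaching it takes time at least $\ell/(4\Lambda)$. From that time on, \eqref{eq:drift} gives
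\[
y\le-4\rho+2K\Lambda\eps'-\frac{\beta\ell}{8\Lambda^2}<-4\rho .
\]
So the sojourn lasts to the end of the window. Since crossings alternate, the window meets at most two.

\emph{Time in $\Sigma$.} Remove the crossings and the initial departure from the window. At most three intervals remain, and on each of them $y\ge\rho$ throughout or $y\le-\rho$ throughout. Consider one of the first kind; the second is symmetric. On it, $p$ increases at speed at least $\rho/2$.

If the state is ever in $\Sigma$ with $|\tilde p|>6w$, it is in the hold zone. It stays there until it enters the next gate at its left edge, and then descends to the core. So the interval ends within a further time $2\ell/\rho+O(\Lambda\rho)=O(\Lambda\rho^{1/2})$.

Before that, $\Sigma$ is visited only during passages through the sets $|\tilde p|\le6w$. Each passage lasts $O(w/\rho)=O(\Lambda\rho)$. At a visit to $\Sigma$ we have $y\le4\rho$, so the time $t$ from that visit to the next passage satisfies $t(5\rho+2\Lambda t)\ge\ell/2$. For small $\rho$ this forces $t\ge\rho^{3/4}/(4\Lambda)$. Hence only $O(\Lambda\rho^{-3/4})$ passages in the window visit $\Sigma$.

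The steps of the window in $\Sigma$ are thus covered by $O(\Lambda\rho^{-3/4})$ intervals of total duration $O(\Lambda^2\rho^{1/4})$. The remaining steps form $O(\Lambda\rho^{-3/4})$ sojourns. Cut an interval of duration at most $1$ into $O(1/\Delta)$ windows. Since $|\pi^\pm-\pi_T|\le\beta$, the sum in Definition~\ref{def:track} is at most
\[
\beta+O\Bigl(\frac{\Lambda^2\rho^{1/4}+\Lambda\rho^{-3/4}\eps'}{\Delta}\Bigr)\le\eps
\]
in absolute value, by the choice of $\rho$ and then of $\eps'$.
\end{proof}

Theorem~\ref{thm:main} needs no stability and no bound on the horizon. To compare the trajectories of two policies, we must also say how the teacher's closed loop responds to small errors. For a function $\psi(x,a)$, write $\bar\psi(x)=\sum_a\pi_T(a\mid x)\psi(x,a)$. Let $\varphi$ solve $\dot\varphi=\bar f(\varphi)$ with $\varphi(0)=x_0$.

\begin{definition}[Gain]
\label{def:gain}
The teacher has \emph{gain} $G\ge1$ from $x_0$ if two conditions hold. First, $X$ contains every point within $1/G$ of $\varphi([0,H])$. Second, for $e\le G^{-2}$ and $t\le H$, every Lipschitz curve $\xi$ on $[0,t]$ with $\xi(0)=x_0$ and $|\dot\xi-\bar f(\xi)|\le e$ almost everywhere satisfies $|\xi-\varphi|\le Ge$.
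\end{definition}

By Gr\"onwall's inequality, the gain is finite whenever $\varphi$ stays in the interior of $X$. For a teacher that contracts near $\varphi$, and keeps a fixed distance from the boundary of $X$, it is bounded independently of $H$.

\begin{corollary}[Trajectory and return]
\label{cor:return}
Suppose in addition that the teacher has gain $G$ from $\mu_0$-almost every state. There is a list $\pi_S$ with at most $(NGH/\eps)^c$ clauses of at most three literals, where $c$ depends only on $D$, such that for $h,\omega\le(NGH/\eps)^{-c}$,
\[
|J(\pi_S)-J(\pi_T)|\le\eps .
\]
With probability at least $1-\eps$, each policy also satisfies $|x_k-\varphi(kh)|\le\eps$ for all $kh\le H$. One list serves all discounts and all rewards allowed by Assumption~\ref{asm:plant}.
\end{corollary}

\begin{proof}
Consider an episode that $\eps'$-tracks $\pi_T$, and let $h,\omega\le\Delta=\sqrt{\eps'}\le1/2$. Cut it into blocks of duration between $\Delta$ and $2\Delta$, and a shorter remainder. Let $\psi$ be bounded by $L$ and $L$-Lipschitz on $X$. In the identity
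\[
\psi(x_k,a_k)-\bar\psi(x_k)=\sum_a\bigl(\one[a_k=a]-\pi_T(a\mid x_k)\bigr)\psi(x_k,a),
\]
freeze $\psi$ at the first state of a block $I$. This gives
\begin{equation}
\label{eq:block}
\Bigl|h\sum_{k\in I}\bigl(\psi(x_k,a_k)-\bar\psi(x_k)\bigr)\Bigr|\le KL\eps'+O(L\Lambda\Delta^2)=O(KL\Lambda\Delta^2).
\end{equation}
Let $P$ denote a power of $N$ whose exponent depends only on $D$ and may grow from line to line. By \eqref{eq:block} with $\psi=f$, the curve $\xi$ that interpolates the endpoints of the blocks linearly has $|\dot\xi-\bar f(\xi)|\le P\Delta$. For small $\Delta$, Definition~\ref{def:gain} gives $|x_k-\varphi(kh)|\le GP\Delta<1/G$ for every state of the episode. This includes the last state, so the episode is not stopped early. By \eqref{eq:block} with $\psi=r$, each partial sum $h\sum_{k<n}r(x_k,a_k)$ is within $HGP\Delta$ of $\int_0^{nh}\bar r(\varphi)\,dt$. The discounted sum is a convex combination of these partial sums, so it is within $HGP\Delta$ of a number that depends on the episode only through $x_0$.

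The list of Theorem~\ref{thm:main} at accuracy $\eps'$ tracks with probability at least $1-\eps'$. For the teacher itself, the partial sums in Definition~\ref{def:track} are martingales of variance at most $hH$. By Kolmogorov's maximal inequality, it tracks with probability at least $1-4KhH/\eps'^2$, which exceeds $1-\eps'$ for small $h$. Hence the returns differ by $O(HGP\Delta+\Lambda H\eps')$. Take $\eps'$ to be a sufficiently high power of $\eps/(NGH)$.
\end{proof}

The loss in the next corollary measures how far an action is from being greedy for the network. When the logits are action values, it is the cost-sensitive imitation loss on the student's own states that motivates the weighting in VIPER.

\begin{corollary}[On-policy imitation loss]
\label{cor:greedy}
Theorem~\ref{thm:main} also holds with tracking replaced by the following conclusion: on every interval $I$ of duration at most $1$,
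\[
h\sum_{k\in I}\Bigl(\max_a g_a(x_k)-g_{a_k}(x_k)\Bigr)\le\eps .
\]
\end{corollary}

\begin{proof}
The function $\psi(x,a)=\max_{a'}g_{a'}(x)-g_a(x)$ has a polynomial bound and Lipschitz constant on $X$. Multiply the last layer of the network by $2\ln K/\eps$. The new softmax policy has $\bar\psi\le\eps/2$, because its entropy is at most $\ln K$. Apply Theorem~\ref{thm:main} to it at a small inverse polynomial accuracy, and sum \eqref{eq:block} over blocks.
\end{proof}

We finish with the lower bounds. The \emph{parity task} has $n=d-2\ge1$ static features $z$, drawn uniformly from $\{0,1\}^n$, and one joint that starts at $p=y=0$. There are four actions. The actions $a_\pm$ accelerate the joint by $\pm1$ and earn nothing. The \emph{answers} $0$ and $1$ do not accelerate it, and earn $1-\chi$ and $\chi$ respectively, where $\chi(z)=\operatorname{dist}(\sum_jz_j,2\Z)$. Take $X=[-d,d]^d$, $H=\gamma=1$, $\omega=0$ and $1/h$ an integer, and clip $f_1=y$ to $[-d,d]$. The return is the expected fraction of steps on which the policy plays the parity of $z$.

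This task satisfies (J) with $\Lambda=d$. On $[0,1]^n$ the function $\chi$ is a ReLU network with one hidden layer of width $n$. Let the teacher's logits be $\ln(3/\eps)$ times the rewards, computed by that network. Its return is at least $1-\eps$. It has gain $2$, because it plays $a_+$ and $a_-$ with equal probability in every state. By Corollary~\ref{cor:return}, a list with $(d/\eps)^{O(1)}$ clauses has return at least $1-2\eps$ at every time step below an inverse polynomial.

\begin{theorem}[Separation and necessity]
\label{thm:lower}
On the parity task, consider any rule list with $s\ge2$ clauses, of any lengths, and let $J$ be its return. Logarithms are to base two.
\begin{itemize}
\item[(i)] On the states visited by the teacher, or by the argmax teacher, the list agrees with the argmax teacher with probability at most $\frac12+\frac{\log s}{n}$.
\item[(ii)] At time step $h$, we have $J\le\frac12+\frac{\log s}{nh}$.
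\item[(iii)] If independent centred Gaussian noise of variance $\varsigma^2h$ is added to $y$ at each step, then $1-J\ge e^{-1/\varsigma^2}\bigl(\frac12-\frac{\log s}{n}\bigr)_+^2$ for every $h$.
\item[(iv)] If the list never tests $p$, then $J\le\frac12+O\bigl(\frac{\log^4s}{n}\bigr)$ for every $h$.
\end{itemize}
\end{theorem}

\begin{proof}
We use two facts. First, if a function on $\{0,1\}^n$ equals the parity on a fraction $\alpha$ of the points, then it changes value along at least $(2\alpha-1)n2^{n-1}$ edges of the cube. Indeed, each wrong point lies on $n$ edges, and the function changes along every edge with two correct ends.

Second, let the \emph{width} of a clause be the number of bits of $z$ whose values it forces. Suppose that each $z$ is assigned a clause whose conditions on $z$ it satisfies. A clause of width $k$ is assigned with probability at most $2^{-k}$. So the mean width is at most the entropy of the assigned clause, which is at most $\log s$.

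For (i), fix $(p,y)$. If the action changes along an edge, the two ends fire different clauses. The earlier of these holds at one end and fails at the other, so it forces the flipped bit. The number of such edges is therefore at most the sum over $z$ of the width of the firing clause, which is at most $2^n\log s$. The first fact gives
\begin{equation}
\label{eq:static}
\Pr_z\bigl[\text{the list plays }\chi(z)\text{ at }(p,y,z)\bigr]\le\tfrac12+\tfrac{\log s}{n}.
\end{equation}
Under either teacher, the law of the accelerations does not depend on $z$. So $(p,y)$ is independent of $z$, and (i) follows.

For (ii), view the action at a given step as a function of $z$. If it changes along an edge, take the first step at which the two runs fire different clauses. They have the same $(p,y)$ at that step, so one of the two clauses forces the flipped bit. Apply the second fact to each of the $1/h$ steps. There are at most $2^n\log s/h$ such edges, and the first fact bounds the expected reward at the given step by $\frac12+\frac{\log s}{nh}$.

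For (iii), ignore stopping, which can only lower the return. Let $\mathbb P_z$ be the law of the path of $y$ given $z$, and let $\mathbb P_0$ be its law with no acceleration. The path of $y$ determines that of $p$. At each step the two conditional laws are Gaussians of variance $\varsigma^2h$ whose means differ by at most $h$. Multiplying the conditional second moments gives $\mathbb E_{\mathbb P_z}(d\mathbb P_0/d\mathbb P_z)^2\le e^{1/\varsigma^2}$. Let $V\in[0,1]$ be the fraction of steps on which the list fails to play $\chi(z)$, as a function of $z$ and the path. Under $\mathbb P_0$ the path is independent of $z$. So \eqref{eq:static} and the Cauchy--Schwarz inequality give
\[
\Bigl(\tfrac12-\tfrac{\log s}{n}\Bigr)_+^2\le\bigl(\mathbb E_z\mathbb E_{\mathbb P_0}V\bigr)^2\le e^{1/\varsigma^2}\,\mathbb E_z\mathbb E_{\mathbb P_z}V^2\le e^{1/\varsigma^2}(1-J).
\]

For (iv), fix $z$. The velocity walks on $h\Z$, and the action depends only on its current value. The walk is monotone until it answers or reverses. After an answer it repeats that answer, and after a reversal it oscillates without reward. Let $U(z)$ indicate that it answers $1$ within the horizon. Whenever any reward is earned, $U(z)=\chi(z)$, so this equality has probability at least $J$.

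Each clause confines $y$ to an interval. Hence the $y$-axis splits into $O(s)$ intervals, on each of which the list is a fixed list in $z$. The event that such a list plays a given action has an AND/OR circuit of depth three with $O(s)$ gates. Now $U$ is an OR, over the final velocity, of the AND of the events that the walk continues at the earlier velocities and answers $1$ at the final one. Only $O(s)$ of these conjunctions are distinct. So $U$ has a circuit of depth five with $O(s^2)$ gates. By \citet{boppana1997}, a circuit of depth $k$ with $s'$ unbounded fan-in AND/OR gates has average sensitivity $O(\log s')^{k-1}$. Thus $U$ changes along $O(2^n\log^4s)$ edges, and the first fact proves (iv).
\end{proof}

By (i), every polynomial-size list on this task has fidelity at most $\frac12+O(\log d/d)$, including the list that nearly matches the teacher's return. By (ii), polynomial size and return $0.51$ require $\Omega(d/\log d)$ steps per unit time, so the control rate in Theorem~\ref{thm:main} must grow polynomially with $d$. By (iii), at any fixed noise level a sufficiently small constant return gap costs $2^{\Omega(d)}$ clauses, however fast the loop is. By (iv), the steerable coordinate alone does not suffice.

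\section{Discussion and limitations}
\label{sec:discussion}

These results concern what lists can represent. The exponent $c$ is large and we have not optimized it. The required time steps are far below those of standard benchmarks, and the list must read $p$ and $y$ to inverse polynomial precision. We do not claim that greedy induction would find such a list. The return gap that \citet{garrido2026} measures at a fixed time step is compatible with our results, but dimension alone does not force such a gap. The best trade-off between size, time step and noise remains open, as does the best dependence on depth. The return guarantee also depends on the gain, which can be exponential in the horizon for an unstable teacher.

The construction bears on how rule lists are audited. Take any list $L_0$ and place before it the clauses of the patch, each with four literals for its rectangle and at most one more. The new list agrees with $L_0$ except over a set of area $\eps$ in the $(p,y)$-plane. A test on states drawn from a law with bounded density in that plane will almost never distinguish the two. In closed loop, however, the new list tracks a network of our choice. Short clauses, polynomial length and a small on-policy loss therefore do not ensure that the individual clauses explain the behaviour. Theorem~\ref{thm:lower}(iii) suggests adding noise during evaluation as a way to expose such a list.

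\section{Conclusion}

Every neural policy of fixed depth can be reproduced in closed loop by a polynomial-size list of three-literal threshold rules. This holds on any Lipschitz plant with one observed and actuated degree of freedom, once the time step and the disturbances are polynomially small. Matching the same network on its own states can take exponentially many rules. The size of a distilled controller therefore depends on the control rate and the noise, and cannot be inferred from the geometry of the decision boundary alone.

\begin{thebibliography}{99}

\bibitem[Allender et~al.(2009)]{allender2009}
E.~Allender, D.~A.~Mix Barrington, T.~Chakraborty, S.~Datta, and S.~Roy.
Planar and grid graph reachability problems.
\emph{Theory of Computing Systems}, 45(4):675--723, 2009.

\bibitem[Asarin et~al.(1995)]{asarin1995}
E.~Asarin, O.~Maler, and A.~Pnueli.
Reachability analysis of dynamical systems having piecewise-constant derivatives.
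\emph{Theoretical Computer Science}, 138(1):35--65, 1995.

\bibitem[Ashok et~al.(2021)]{ashok2021}
P.~Ashok, M.~Jackermeier, J.~K\v{r}et\'insk\'y, C.~Weinhuber, M.~Weininger, and M.~Yadav.
dtControl 2.0: Explainable strategy representation via decision tree learning steered by experts.
arXiv:2101.07202, 2021.

\bibitem[Bastani et~al.(2018)]{bastani2018}
O.~Bastani, Y.~Pu, and A.~Solar-Lezama.
Verifiable reinforcement learning via policy extraction.
In \emph{NeurIPS}, 2018.

\bibitem[Boppana(1997)]{boppana1997}
R.~B. Boppana.
The average sensitivity of bounded-depth circuits.
\emph{Information Processing Letters}, 63(5):257--261, 1997.

\bibitem[Dhebar et~al.(2020)]{dhebar2020}
Y.~Dhebar, K.~Deb, S.~Nageshrao, L.~Zhu, and D.~Filev.
Towards interpretable-AI policies induction using evolutionary nonlinear decision trees for discrete action systems.
arXiv:2009.09521, 2020.

\bibitem[Garrido-Merch\'an(2026)]{garrido2026}
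E.~C. Garrido-Merch\'an.
From black box to executable logic: Explainable reinforcement learning through Prolog expert systems.
arXiv:2607.15459, 2026.

\bibitem[Lopez-Miguel et~al.(2026)]{lopez2026}
I.~D. Lopez-Miguel, E.~Bartocci, T.~Eiter, and M.~Tappler.
ORCAID: Oblique rule-based continuous-action interpretation for deep RL policies.
arXiv:2607.07235, 2026.

\bibitem[Maass et~al.(1991)]{maass1991}
W.~Maass, G.~Schnitger, and E.~D. Sontag.
On the computational power of sigmoid versus Boolean threshold circuits.
In \emph{FOCS}, 1991.

\bibitem[Peshkin et~al.(1999)]{peshkin1999}
L.~Peshkin, N.~Meuleau, and L.~P. Kaelbling.
Learning policies with external memory.
In \emph{ICML}, 1999.

\bibitem[Rivest(1987)]{rivest1987}
R.~L. Rivest.
Learning decision lists.
\emph{Machine Learning}, 2(3):229--246, 1987.

\bibitem[Ross et~al.(2011)]{ross2011}
S.~Ross, G.~Gordon, and J.~A. Bagnell.
A reduction of imitation learning and structured prediction to no-regret online learning.
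In \emph{AISTATS}, 2011.

\bibitem[Scott and Nowak(2006)]{scott2006}
C.~Scott and R.~D. Nowak.
Minimax-optimal classification with dyadic decision trees.
\emph{IEEE Transactions on Information Theory}, 52(4):1335--1353, 2006.

\bibitem[Warga(1972)]{warga1972}
J.~Warga.
\emph{Optimal Control of Differential and Functional Equations}.
Academic Press, 1972.

\bibitem[Witsenhausen(1968)]{witsenhausen1968}
H.~S. Witsenhausen.
A counterexample in stochastic optimum control.
\emph{SIAM Journal on Control}, 6(1):131--147, 1968.

\bibitem[Zhang et~al.(2016)]{zhang2016}
M.~Zhang, Z.~McCarthy, C.~Finn, S.~Levine, and P.~Abbeel.
Learning deep neural network policies with continuous memory states.
In \emph{ICRA}, 2016.

\end{thebibliography}

\end{document}
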